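\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathrm{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\bf The value of feedback in curing epidemics on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SIS epidemic on a known connected graph with $n$ nodes, CutWidth $W$, and degrees at most $\Delta\geq3$, and ask how much curing budget is saved by observing the epidemic. Let $\Lambda=\exp\sqrt{\ln(\Delta-1)\ln n}$. Up to factors polynomial in $\Delta$ and $\ln n$, we show that a budget $r=\Lambda W$ suffices for a schedule fixed in advance to end any epidemic in expected time $O(n\ln n/r)$. Up to the same kind of factors, feedback never lowers the budget needed to cure a fully infected graph by more than a factor $\Lambda$, and there are graphs of every CutWidth below $n/\Lambda$ on which it lowers it by that much. For fixed $\Delta$ and observations delayed by $D\geq1$ time units, a budget $e^{O(\sqrt D)}W+e^{O(D)}\ln n$ suffices. For large $D$, some graphs of maximum degree four require $e^{\Omega(\sqrt D)}W$.
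\end{abstract}

\section{Introduction}
We consider an SIS epidemic on a graph, and a planner who divides a total curing rate $r$ among the nodes in order to end the epidemic quickly.

Drakopoulos, Ozdaglar and Tsitsiklis related the required budget to the CutWidth $W$ of the graph. Their CURE policy has expected extinction time at most $26n/r$ when $r\geq\max\{4W,16\Delta\log_2n\}$ and $n$ is large \cite[Corollary 1]{DOT14}. They gave lower bounds in terms of the \emph{resilience} of the initially infected set, first under an assumption of very large CutWidth \cite{DOT15}, and then for bounded degree and resilience linear in $n$ \cite{DOT17}. CURE, like the policies of \cite{SKV,Yi}, sees every infection when it occurs. By comparison, the static allocation of \cite{Borgs} uses no observations, and its budget is linear in $n$ even on a path. This comparison mixes two advantages: moving resources over time, and knowing who is infected. The second is the harder one to obtain in practice.

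The closest earlier work is that of Hoffmann and Caramanis \cite{HC}, who showed in a discrete-time model that information does matter. Without observations, the complete binary tree cannot be cured in polynomial time with a polylogarithmic budget, although its CutWidth is logarithmic. It can be cured with budget $O(n^c)$ for any fixed $c>0$. They asked for the gap between their upper and lower bounds to be resolved in terms of general graph quantities.

In this paper we determine the worst-case value of feedback. For connected graphs with degrees at most $\Delta\geq3$, the answer is the factor
\[
\Lambda=\exp\sqrt{\ln(\Delta-1)\ln n}.
\]
The first two statements below hold up to factors polynomial in $\Delta$ and $\ln n$.
\begin{enumerate}[a)]
\item On every such graph, an open-loop schedule with budget $\Lambda W$ ends any epidemic in expected time $O(n\ln n/r)$ (Theorem \ref{thm:open}). If the initial set is known, $\Lambda^{\sqrt2}$ times its resilience (plus $\Delta$) suffices with high probability.
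\item For every $\Delta$, and every CutWidth up to $n/\Lambda$, there are graphs on which every open-loop policy needs budget $\Lambda W$ when all nodes are initially infected (Theorem \ref{thm:openlower}). Thus $\Lambda$ is the largest possible ratio between the budgets needed without and with feedback (Corollary \ref{cor:value}).
\item For fixed $\Delta$ and observations delayed by $D\geq1$, a budget $e^{O(\sqrt D)}W+e^{O(D)}\ln n$ suffices (Theorem \ref{thm:delay}). For large $D$, the order $\sqrt D$ in the first term cannot be improved, already for $\Delta=4$ (Theorem \ref{thm:delaylower}).
\end{enumerate}
In particular, when $\Delta=n^{o(1)}$, no observation scheme lowers the budget for a fully infected graph by more than a factor $n^{o(1)}$. The polynomial savings of dynamic policies come from timing alone. Our lower bounds concern particular families of graphs; we do not determine the value of feedback on each individual graph.

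The idea of treating a buffer around the cured region goes back to \cite{HC}, and following a low-cut ordering is the basis of \cite{DOT14}. Exponential weights on infected nodes are a standard tool for the contact process on trees \cite{Liggett}.

Section \ref{sec:model} describes the model, and Section \ref{sec:graphs} develops the combinatorial tools. The policies are in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\section{The Model}\label{sec:model}
Let $G=(V,\mathcal E)$ be a connected undirected graph with $n$ nodes and degrees at most $\Delta$, where $3\leq\Delta\leq n$. We write $u\sim v$ for neighbors, $x_+=\max\{x,0\}$, and
\[
b=\Delta-1,\qquad \lambda=\ln b,\qquad \Lambda=e^{\sqrt{\lambda\ln n}}.
\]
The set of infected nodes at time $t$ is $I_t$. Each infected node infects each healthy neighbor at rate $1$, and an infected node $v$ is cured at rate $\rho_v(t)$. The rates must satisfy
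\[
\sum_{v\in V}\rho_v(t)\leq r
\]
at all times. Any rate given to a healthy node is wasted. The extinction time is $\tau=\min\{t:I_t=\emptyset\}$, and $\E_V$ denotes expectation when $I_0=V$.

\begin{definition}
A policy has \textbf{delay} $D\in[0,\infty]$ if $\rho(t)$ depends only on $t$, on $I_0$, on $(I_s)_{s\leq t-D}$, and on independent randomization. It is \textbf{open-loop} if $D=\infty$. We let $r_D(G)$ be the infimum of the budgets $r\geq1$ for which some policy with delay $D$ has $\E_V[\tau]\leq n$.
\end{definition}

On a time interval where the rates are fixed in advance, we use the graphical construction \cite{Liggett}. Each ordered pair of neighbors carries a Poisson process of \emph{arrows} of rate $1$. Each node $v$ carries a Poisson process of \emph{marks} of rate $\rho_v(t)$. These processes are independent. An arrow from an infected node infects its target, and a mark cures its node.

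\subsection{A perspective on the main results}
A planner without observations must protect the cured region by treating nodes near its boundary. For each boundary edge there can be about $b^j$ nodes at distance $j$. With a budget of $R$ per boundary edge, each of these receives a rate of about $R/b^j$, and the infection passes layer $j$ with probability about $b^j/R$. Counting the layers on both sides, it crosses the buffer with probability about
\[
\prod_{j\leq\log_bR}(b^j/R)^2\approx e^{-(\ln R)^2/\lambda}.
\]
It has about $n$ chances to cross while the graph is being cured, which suggests $R=\Lambda$. With delay $D$, a crossing costs $e^{O(D)}$ to repair. Its probability then only has to be $e^{-O(D)}$, which suggests $\ln R=O(\sqrt D)$.

The lower bounds cannot come from comparing instantaneous infection and curing rates, as in \cite{DOT15}, because our budgets are far above the CutWidth. We still track the number of infected nodes in a suitable set, but over intervals long enough for rare crossings to occur.

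\section{Graph theoretic preliminaries}\label{sec:graphs}

\subsection{CutWidth and resilience}
We use the terminology of \cite{DOT15}. A \emph{bag} is a subset of $V$. Its \emph{cut} $\cut(B)$ is the number of edges between $B$ and $V\setminus B$. A \emph{crusade} is a sequence of bags ending at $\emptyset$, in which each step removes at most one node and may add any number. Its \emph{width} is the largest cut of a bag other than the first. We call a crusade \emph{monotone} if each step removes exactly one node and adds none.

\begin{definition}
The \textbf{CutWidth} $W$ is the least width of a monotone crusade starting at $V$. The \textbf{resilience} $\gamma(A)$ is the least width of a crusade starting at $A$.
\end{definition}

\begin{lemma}\label{lem:crusade}
Every nonempty bag $A$ is contained in the first bag of a monotone crusade all of whose cuts are at most $\gamma(A)+\Delta$.
\end{lemma}
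\begin{proof}
This is clear if $|A|=1$. Otherwise $\gamma(A)>0$. By \cite[Lemma 5(i)--(ii)]{DOT15}, which builds on \cite{BS}, there is a crusade $(A,\omega_1,\omega_2,\ldots)$ of width $\gamma(A)$ that is monotone from $\omega_1$ on. Start it at $A\cup\omega_1$ instead. This bag exceeds $\omega_1$ by at most one node.
\end{proof}

\subsection{Guards}
The \emph{depth} $d_B(v)$ of a node $v$ is its distance from the nearest endpoint of an edge in the cut of $B$, and is infinite if $B$ is $\emptyset$ or $V$. Put $\sigma_B(v)=-d_B(v)$ for $v\in B$, and $\sigma_B(v)=d_B(v)+1$ for $v\notin B$.

Fix a \emph{thickness} $h\geq\max\{1,\lambda\}$. We use two choices of a number $a$ and increments $(\delta_j)_{j\in\mathbb Z}$:
\begin{itemize}
\item \emph{two-sided}: $a=\sqrt{\lambda h}$ and $\delta_j=(a-|j|\lambda)_+$;
\item \emph{one-sided}: $a=\sqrt{2\lambda h}$, with $\delta_j=(a-j\lambda)_+$ for $j\geq0$ and $\delta_j=0$ for $j<0$.
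\end{itemize}
Let $H=\sum_j\delta_j$. For any $a>0$, if $\phi$ is the fractional part of $a/\lambda$, summing the arithmetic progression gives
\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb Z}(a-|j|\lambda)_+=a^2/\lambda+\lambda\phi(1-\phi).
\end{equation}
Hence $h\leq H\leq2h$ for both choices.

\begin{definition}
The \textbf{profile} $f_B$ and the \textbf{guard} $g_B$ of a bag $B$ are
\[
f_B(v)=\sum_{j<\sigma_B(v)}\delta_j,\qquad
g_B(v)=\begin{cases}\Delta e^ab^{-d_B(v)},&d_B(v)\leq a/\lambda,\\0,&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:guard}
For both choices, the following hold.
\begin{enumerate}[(i)]
\item $f_V=0$ and $f_\emptyset=H$. If $B'\subseteq B$, then $f_{B'}\geq f_B$, with strict inequality on $B\setminus B'$. For the one-sided choice, $f_B=0$ on $B$.
\item If $g_B(v)>0$, then $g_B(v)\geq\Delta$ and $\sum_{u\sim v}e^{f_B(u)-f_B(v)}\leq g_B(v)$.
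\item If $g_B(v)=0$, then $f_B$ is constant on $v$ and its neighbors. The constant is $0$ if $v\in B$, and $H$ if $v\notin B$.
\item $\sum_vg_B(v)\leq6\Delta\sqrt h\,e^a\cut(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sigma_B(v)=\mathrm{dist}(v,B)$ outside $B$, and $\sigma_B(v)=1-\mathrm{dist}(v,V\setminus B)$ inside. So $\sigma_B$ can only increase when $B$ shrinks. Since $\delta_0>0$, part (i) follows.

Across an edge, $\sigma_B$ changes by at most one. Thus $f_B$ changes by at most $(a-j\lambda)_+$ across an edge at a node of depth $j$. This gives (ii) and (iii).

There are at most $2\cut(B)$ nodes of depth $0$. A node of depth $j$ has a neighbor of depth at most $j$, and so at most $b$ neighbors of depth $j+1$. There are therefore at most $2\cut(B)b^j$ nodes of depth $j$. The sum in (iv) is at most $2(a/\lambda+1)\Delta e^a\cut(B)$, and $a/\lambda+1\leq3\sqrt h$.
\end{proof}

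\subsection{Stacks of trees}
Our lower bounds use graphs of the following form.

\begin{definition}
A \textbf{stack} consists of $K$ copies of the complete $b$-ary tree of depth $q\geq1$, together with one \textbf{connector} for each leaf $x$ of that tree. The connector of $x$ is a connected graph containing the $K$ copies of $x$ and no other tree node. Different connectors are disjoint. We write $m=b^q$ and $N=Km$.
\end{definition}

Remove the tree nodes in depth-first order, taking the $K$ copies of each node consecutively, and the rest of each connector right after its leaves. At each step at most $bq$ edges of each copy are cut, and at most one connector is split. If every connector has at most $e_0$ edges, this shows that
\begin{equation}\label{eq:stack}
W\leq Kbq+e_0.
\end{equation}

The stack $G(b,q,k)$ has $K=2^k$ copies, indexed by $z\in\{0,1\}^k$. Its connectors are a variant of the cube-connected cycles \cite{PV}. The connector of $x$ has nodes $(x,l,z)$ for $0\leq l\leq k$, where $(x,0,z)$ is leaf $x$ of copy $z$. For $l\geq1$, the node $(x,l,z)$ is joined to $(x,l-1,z)$, and to the node obtained by flipping bit $l$ of $z$. All degrees are at most $\Delta=b+1$, and $(k+1)N\leq n\leq(k+2)N$. For $k=0$ we get the complete $b$-ary tree.

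The $N$ nodes $(x,k,z)$ are called \emph{terminals}. A leaf $(x,0,z)$ is joined to each terminal $(x,k,z')$ by the path that sets bit $l$ to $z'_l$ at level $l$. Let $u$ and $v$ be terminals in the connectors of $x$ and $y$. The \emph{route} from $u$ to $v$ through copy $z$ follows such a path backwards from $u$ to $(x,0,z)$, then the tree path to $(y,0,z)$, and then such a path to $v$. It has at most $2q+4k\leq6\ln n$ edges, and it is a simple path if $x\neq y$. In a \emph{random route}, $u$, $v$ and $z$ are independent and uniform.

\begin{lemma}\label{lem:route}
In $G(b,q,k)$, a random route visits any given connector node with probability at most $4/N$. Moreover, $K/5\leq W\leq K\Delta\log_2n$.
\end{lemma}
\begin{proof}
On each of its two connector paths, the route enters a given level at a node that is uniform among the $N$ nodes of that level. The same holds for the node at which it leaves the level. This proves the first claim. The upper bound on $W$ is \eqref{eq:stack} with $e_0\leq2Kk$.

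Every monotone crusade from $V$ has a bag containing exactly $\lfloor N/2\rfloor$ terminals. A random route crosses its cut with probability at least $4/9$, and uses any given edge with probability at most $2/K$. Hence $W\geq2K/9$.
\end{proof}

\section{Curing with little or no feedback}\label{sec:upper}

\subsection{The sweep}
Fix a thickness $h$, one of the two choices of increments, and a monotone crusade $B_0\supset B_1\supset\cdots\supset\emptyset$. Suppose that
\begin{equation}\label{eq:budget}
r\geq96\Delta\sqrt h\,e^a\max_i\cut(B_i).
\end{equation}
The \emph{sweep} is the following open-loop schedule. Stage $i\geq1$ lasts for time $(8/r)\sum_v(f_{B_i}(v)-f_{B_{i-1}}(v))$. During this stage $f_t$ moves linearly from $f_{B_{i-1}}$ to $f_{B_i}$. We set $g_t=g_{B_{i-1}}+g_{B_i}$ and
\[
\rho_v(t)=4\big(g_t(v)+\dot f_t(v)\big).
\]
Here $\dot f_t\geq0$, $\sum_v\dot f_t(v)=r/8$, and $\sum_vg_t(v)\leq r/8$ by Lemma \ref{lem:guard}(iv). So the budget is respected. The sweep ends at a time $T\leq8nH/r$.

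A node $v$ is \emph{guarded} if $g_t(v)>0$. By Lemma \ref{lem:guard}(ii)--(iii) and convexity of the exponential, a guarded node satisfies
\begin{equation}\label{eq:guarded}
g_t(v)\geq\Delta,\qquad \sum_{u\sim v}e^{f_t(u)}\leq g_t(v)e^{f_t(v)}.
\end{equation}
The node removed in stage $i$ has depth zero for $B_{i-1}$ or for $B_i$, so it is guarded. An unguarded node is therefore of one of two kinds. It is \emph{ahead} if it lies in $B_i$, and then $f_t=0$ on it and its neighbors. It is \emph{behind} if it lies outside $B_{i-1}$, and then $f_t=H$ on it. From time $T$ on, all nodes are regarded as behind.

We label each infected node \emph{ordinary} or \emph{stray}. Initially all are ordinary, and a newly infected node inherits the label of the node that infected it. An ordinary node that is behind is at once relabelled stray. We call this event a \emph{leak}, and let $L_t$ be the number of leaks up to time $t$. Put
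\begin{equation}\label{eq:iota}
\epsilon=\frac1{e^H-1},\qquad\iota=\frac{\epsilon r}4,\qquad\text{so that}\quad \iota T\leq\frac{2nH}{e^H-1}\leq\frac{2nh}{e^h-1}.
\end{equation}

\begin{lemma}\label{lem:leaks}
Suppose that $f_{B_0}=0$ on $I_0$, and that the curing rates are at least those of the sweep. Then
\begin{enumerate}[(i)]
\item $\E[2^{L_T}]\leq e^{\iota T}$;
\item $\E[2^{L_t-L_s}]\leq2^{\iota+1}e^{\iota(t-s)}$ for $0\leq s\leq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give node $v$ the weight $w_t(v)=\epsilon(e^{f_t(v)}-1)\in[0,1]$, and let $\Psi_t$ be the total weight of the ordinary nodes. Then $\Psi_0=L_0=0$. Nodes that are behind have weight $1$, so relabelling does not change $\Psi_t+L_t$.

We bound the drift of $2^{\Psi_t+L_t}$, divided by its current value, and omit the index $t$. Stray nodes and nodes that are ahead contribute nothing. An ordinary guarded node $v$ contributes in three ways.
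\begin{itemize}
\item Its infections contribute at most $\sum_{u\sim v}(2^{w(u)}-1)\leq\sum_{u\sim v}w(u)\leq g(v)(w(v)+\epsilon)$, by \eqref{eq:guarded}.
\item The growth of its weight contributes at most $\dot w(v)=\dot f(v)(w(v)+\epsilon)$.
\item Its cure contributes $-\rho_v(1-2^{-w(v)})\leq-2(g(v)+\dot f(v))w(v)$.
\end{itemize}
The three bounds add up to $(g(v)+\dot f(v))(\epsilon-w(v))$. Since $g(v)\geq1$, the sum over the ordinary guarded nodes is at most $\iota-\Psi$. Therefore $e^{-\iota t}2^{\Psi_t+L_t}$ is a supermartingale. This gives (i), and also
\[
\E[2^{L_t-L_s}]\leq e^{\iota(t-s)}\E[2^{\Psi_s}].
\]
Leaks only lower $\Psi$, so the same computation bounds the drift of $2^\Psi$ by $(\iota-\Psi)2^\Psi$. The inequality $x\leq2^x$, with $x=\iota+1-\Psi$, shows that this is at most $2^{\iota+1}-2^\Psi$. Hence $\E[2^{\Psi_s}]\leq2^{\iota+1}$ for all $s$, and (ii) follows.
\end{proof}

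\subsection{Open-loop policies}

\begin{theorem}\label{thm:open}
There is an absolute constant $C$ such that the following hold whenever $n\geq C$.
\begin{enumerate}[(i)]
\item If $r\geq C\Delta(\ln n)^2\Lambda W$, a single open-loop policy achieves $\E[\tau]\leq Cn\ln n/r$ for every $I_0$.
\item If $r\geq C\Delta(\ln n)^2\Lambda^{\sqrt2}(\gamma(I_0)+\Delta)$, some open-loop policy achieves $\PP(\tau>Cn\ln n/r)\leq C/\ln n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $h=\ln n+2\ln\ln n$. Since $\lambda\leq\ln n$, we have $e^{\sqrt{\lambda h}}\leq\Lambda\ln n$. For (i), use the two-sided sweep along an optimal monotone crusade from $V$. For (ii), use the one-sided sweep along the crusade of Lemma \ref{lem:crusade}. In both cases \eqref{eq:budget} holds, and $f_{B_0}=0$ on $I_0$.

If there is no leak, then $I_T=\emptyset$. By Lemma \ref{lem:leaks}(i) and \eqref{eq:iota},
\[
\PP(\tau>T)\leq\E[2^{L_T}]-1\leq e^{\iota T}-1=O(1/\ln n).
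\]
Since $T\leq16nh/r$, this proves (ii). For (i), repeat the sweep periodically. Each repetition succeeds with probability at least $1/2$, whatever its initial state, so $\E[\tau]\leq2T$.
\end{proof}

The time in (i) has the best possible order for open-loop policies when $I_0=V$. Indeed, every node must receive a mark, so Jensen's inequality gives $\PP(\tau\leq t)\leq\exp(-ne^{-rt/n})$. The proof also applies to any monotone crusade from $V$, with its width in place of $W$. One of width $O(W\ln^2n)$ can be found in polynomial time \cite{LR}.

\subsection{Delayed observations}
With delayed observations we use a thinner guard, and repair the leaks once they are seen.

\begin{theorem}\label{thm:delay}
For every $\Delta$ there is a constant $C$ with the following property. If $D\geq1$ and
\[
r\geq e^{C\sqrt D}\,W+e^{CD}\ln n,
\]
then some policy with delay $D$ achieves $\E[\tau]\leq CD(n/r+\ln n)$ for every $I_0$.
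\end{theorem}
\begin{proof}
All constants in this proof depend only on $\Delta$.

\emph{The policy.} Run the two-sided sweep along an optimal monotone crusade from $V$, with budget $r/2$ and thickness $h=(C_0+2)D$. The constant $C_0\geq\Delta$ is chosen below. Condition \eqref{eq:budget} holds once $C$ is large, and the sweep has $\iota\leq re^{-h}$.

We group the stray nodes into \emph{clusters}. Each leak founds a cluster, centered at the leaking node. A node infected by a member of a cluster joins that cluster. While the age of a cluster is between $D$ and $2D$, we add $3\Delta$ to the curing rate of every node within distance $d_0=\lceil7\Delta D\rceil$ of its center. At age $2D$ the cluster is dissolved, and each surviving member founds a new cluster centered at itself.

Given the history of the infected set, the source of each infection is uniform among the infected neighbors of its target. The planner can draw these sources at random, without changing the law of the labelled process. A cluster is treated only from age $D$ on, so the policy has delay $D$. We first analyze it without limiting the added rates.

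\emph{One cluster.} Consider a branching process started from one particle of generation zero. Each particle gives birth at rate $\Delta$. During the time interval $[D,2D]$, particles of generation at most $d_0$ die at rate $3\Delta$. Let $\xi$ be the population at time $2D$.

Each cluster can be driven by its own independent copy of this process. We discard births along nonexistent edges or onto infected nodes, and particles cured by other treatment, together with their later descendants. Particles of generation at most $d_0$ lie in the treated ball, so the cluster's own treatment supplies their death rate. Thus the cluster has at most $\xi$ survivors.

Without deaths, generation $j$ has mean size $(2\Delta D)^j/j!$ at time $2D$. For $j\leq d_0$, a line of descent survives with probability $e^{-3\Delta D}$. Hence
\[
\E[\xi]\leq e^{-\Delta D}+\sum_{j>d_0}\frac{(2\Delta D)^j}{j!}\leq e^{-\Delta D}+e^{2e\Delta D-d_0}\leq\frac18.
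\]
Also, $\xi$ is at most the population without deaths, which is geometric with mean $M=e^{2\Delta D}$. For $\theta$ equal to a small enough constant times $M^{-2}$, it follows that
\[
\E[e^{\theta\xi}]\leq1+\theta/8+O(\theta^2M^2)\leq e^{\theta/4}.
\]
So the sum of $y$ independent copies of $\xi$ exceeds $y/2$ with probability at most $e^{-\theta y/4}$.

\emph{Extinction.} Divide time into periods of length $2D$, and let $Y_i$ be the number of clusters founded in period $i$. Then $Y_{i+1}$ is at most the number of leaks in period $i+1$, plus the sum of the values of $\xi$ for the $Y_i$ clusters of period $i$. Whether the $j$th cluster of a period is founded does not depend on its own branching process. The second term therefore has mean at most $\E[Y_i]/8$.

By Lemma \ref{lem:leaks}(i), Jensen's inequality and \eqref{eq:iota}, we have $\E[L_T]\leq n$. Set
\[
i^*=\lceil T/(2D)\rceil+\lceil\ln n\rceil+1.
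\]
There are no leaks after time $T$, so $\E[Y_{i^*}]\leq n\,8^{-\ln n-1}\leq1/8$. If $Y_{i^*}=0$, the epidemic is over by the end of period $i^*$. We have $i^*=O(n/r+\ln n)$, and $i^*\leq3n$ once $C$ is large.

\emph{The budget.} Let $y=\lceil8\iota D+4\theta^{-1}\ln(48n)\rceil$. By Lemma \ref{lem:leaks}(ii), a given period has more than $y/2$ leaks with probability at most $2^{4\iota D+1-y/2}\leq1/(24n)$. Consequently
\[
\PP(Y_i\leq y,\ Y_{i+1}>y)\leq\frac1{12n},
\]
where $Y_0=0$. With probability at least $3/4$, we thus have $Y_i\leq y$ for all $i\leq i^*$.

On this event at most $2y$ clusters are treated at any time. The added rates then total at most
\[
6y\Delta^{d_0+2}\leq e^{C_0D}(\iota+\ln n),
\]
for a constant $C_0$ that does not depend on $h$. This fixes $C_0$. Now $e^{C_0D}\iota\leq re^{-2D}\leq r/4$, and $e^{C_0D}\ln n\leq r/4$ once $C$ is large.

The actual policy drops the added rates whenever they would exceed $r/2$. It agrees with the policy above on the event just considered, so it ends the epidemic by time $2Di^*$ with probability at least $5/8$. We restart it every $2Di^*$ time units, resetting all labels to ordinary. This gives $\E[\tau]\leq4Di^*$.
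\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Crossing a tree}
Fix a stack, a deterministic schedule with budget $r=KR$ where $R\geq1$, and a number $\ell>0$. Let $\eta=10^{-3}$.

An \emph{attempt} is a simple path together with a start time. The edges of the path receive consecutive time slots, beginning at the start time. A tree edge between depths $j$ and $j+1$ receives a slot of length $\min\{\ell,\eta b^j/R\}$, where depth is now measured from the root. A connector edge receives a slot of length $\ell$.

The attempt \emph{succeeds} if, during its slot, every edge carries a forward arrow and has no mark at either endpoint. If the first node of a successful attempt is infected at the start time, then its last node becomes infected. The \emph{dose} of the attempt is the sum, over its edges, of the curing rates of both endpoints integrated over the slot. The probability of seeing none of the forbidden marks is $e^{-\text{dose}}$.

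\begin{lemma}\label{lem:attempt}
Consider attempts whose tree edges form the path from leaf $x$ to leaf $y\neq x$ in copy $z$, and put $\alpha=\ln(2R/\eta)$.
\begin{enumerate}[(i)]
\item All the tree edges carry their arrows with probability at least
\[
p=(1-e^{-\ell})^{2q}\exp\big(-4-(\alpha+\lambda/2)^2/\lambda\big).
\]
\item Let the path be random, with $(x,y,z)$ uniform, and count the dose as zero if $x=y$. Let the start time be independent and uniform on $[0,T_0]$, where $T_0$ bounds the total length of the slots. Then the tree edges contribute at most $8\eta$ to the expected dose. For a random route in $G(b,q,k)$, the connector edges contribute at most $16\ell r/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $t_j=\eta b^j/R$. An edge between depths $j$ and $j+1$ carries its arrow with probability at least $(1-e^{-\ell})/(1+1/t_j)$, and each $j$ occurs at most twice. If $t_j\leq1$, then $\ln(1+1/t_j)\leq\alpha-j\lambda$. The terms with $t_j>1$ have $\sum\ln(1+1/t_j)\leq2$. Finally, \eqref{eq:sum} gives $2\sum_{j\geq0}(\alpha-j\lambda)_+\leq(\alpha+\lambda/2)^2/\lambda$.

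(ii) Let $\bar\rho_v=T_0^{-1}\int_0^{2T_0}\rho_v(t)\,dt$, so that $\sum_v\bar\rho_v\leq2r$. Given the path, an endpoint $v$ contributes at most $t\bar\rho_v$ in expectation during a slot of length $t$. A tree node of depth $j$ is on the path with probability at most $2/(Kb^j)$. It then meets at most two tree edges, each with a slot of length at most $\eta b^j/R$. The tree edges thus contribute at most $(4\eta/r)\sum_v\bar\rho_v\leq8\eta$. Similarly, by Lemma \ref{lem:route}, the connector edges contribute at most $(4/N)(2\ell)(2r)$.
\end{proof}

\subsection{Open-loop policies}

\begin{theorem}\label{thm:openlower}
There is an absolute constant $\kappa>0$ such that the following holds on $G(b,q,k)$. Suppose that $r\geq K$ and
\[
s:=\frac{\kappa K\min\{\Lambda/\Delta,\,m\}}{r\ln^3n}\geq\ln n.
\]
Then every open-loop policy with budget $r$ has $\E_V[\tau]\geq e^s$.
\end{theorem}
\begin{proof}
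By conditioning on the randomization, we may assume that the schedule is deterministic. The hypothesis implies $m\geq1/\kappa$, so $m$ and $n$ are large. Put
\[
R=r/K,\qquad\ell=\ln n,\qquad\Theta=6\ln^2n,\qquad Q=\Big\lfloor\frac m{40\Theta R}\Big\rfloor.
\]
An attempt along a route lasts at most $\Theta$. We first check that, for small enough $\kappa$,
\begin{equation}\label{eq:many}
Q\min\{1,Kp\}\geq40s.
\end{equation}
The definition of $s$ gives $Q\geq m/(80\Theta R)\geq40s$. Using $N\geq n/(k+2)$ and $1/R\geq e^{-\alpha}$, we obtain
\[
QKp\geq\frac{c_1n}{\ln^3n}\exp\big(-(\alpha+\lambda)^2/\lambda\big)
\]
for an absolute constant $c_1>0$. Let $\zeta=\ln\Lambda-\alpha-\lambda$. Then $e^\zeta\geq\eta s\ln^3n/(2\kappa)$, so $0\leq\zeta\leq\ln\Lambda$. Since $\ln\Lambda\geq\lambda$,
\[
(\alpha+\lambda)^2=(\ln\Lambda-\zeta)^2\leq(\ln\Lambda)^2-\zeta\ln\Lambda\leq\lambda(\ln n-\zeta).
\]
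Thus $QKp\geq c_1\eta s/(2\kappa)$, which proves \eqref{eq:many}.

Divide time into epochs of length $2Q\Theta$. We claim that if at least $N/2$ terminals are infected at the start of an epoch, then the same is true at its end, with probability at least $1-e^{-2s}$. The expected number of epochs before the first failure is then at least $e^{2s}-1$, and the theorem follows. To prove the claim, measure time from the start of the epoch.

\emph{Most attempts receive a small dose.} For $U\in[0,\Theta]$, consider the attempts along all routes with start times $U+i\Theta$, where $0\leq i<Q$. Define the \emph{risk} of an attempt to be its dose plus $4ke^{-\ell}$, or $1$ if its terminals lie in the same connector. The risk bounds the probability of a forbidden mark or a missing connector arrow. If $U$ is uniform, Lemma \ref{lem:attempt}(ii) with $T_0=Q\Theta$ bounds the average risk by
\[
8\eta+16\ell r/N+4k/n+1/m\leq10\eta.
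\]
Fix a value of $U$ for which this bound holds. Call an attempt \emph{good} if its risk is at most $1/2$. Call an ordered pair of terminals \emph{good} if at least half of its $QK$ attempts are good. By Markov's inequality, applied twice, at most $40\eta N^2=N^2/25$ pairs are not good.

\emph{Every good pair has a successful attempt.} Fix a good pair, and suppose that $K_i$ of its attempts starting at $U+i\Theta$ are good. They use different copies of the tree. So, with probability at least $1-(1-p)^{K_i}$, one of them has all its tree arrows. Tree arrows are independent of marks and of connector arrows. Given the tree arrows, the first such attempt therefore succeeds with probability at least $1/2$. By concavity in $K_i$, some attempt with this start time succeeds with probability at least
\[
\frac12\big(1-(1-p)^{K_i}\big)\geq\frac{K_i}{4K}\min\{1,Kp\}.
\]
Different values of $i$ use disjoint time intervals, and $\sum_iK_i\geq QK/2$. By \eqref{eq:many}, all attempts of the pair fail with probability at most $e^{-5s}$. There are at most $n^2\leq e^{2s}$ pairs. Hence, except with probability $e^{-3s}$, every good pair has a successful attempt.

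\emph{Most terminals end up infected.} The number of marks in the epoch is Poisson with mean at most $2Q\Theta r\leq N/20$. Except with probability $e^{-N/60}\leq e^{-3s}$, it is at most $N/10$ (see the Appendix).

Suppose that both of these likely events occur. At least $2N/5$ initially infected terminals receive no mark, and so remain infected throughout the epoch. The number of terminals $v$ for which none of these terminals $u$ makes $(u,v)$ good is at most $(N^2/25)/(2N/5)=N/10$. Every other terminal becomes infected, and remains so unless it is marked. Hence at least $4N/5$ terminals are infected at the end of the epoch. Since $2e^{-3s}\leq e^{-2s}$, the claim is proved.
\end{proof}

For $k=0$ and $b=2$, Theorems \ref{thm:open} and \ref{thm:openlower} show that the open-loop threshold of the complete binary tree is $\exp\sqrt{\ln2\,\ln n}$, up to powers of $\ln n$.

\subsection{Delayed observations}

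\begin{theorem}\label{thm:delaylower}
There is a constant $D_0$ such that the following holds for every $D\geq D_0$ and every even $K\geq2^D$. There is a connected graph with maximum degree four, $K\leq n\leq2^DK$ nodes, and $W\leq KD$, on which every policy with delay $D$ and budget $r\leq e^{\sqrt D/10}KD$ has $\E_V[\tau]\geq e^{\sqrt n}$.
\end{theorem}
\begin{proof}
Take a stack of $K$ binary trees of depth $q=\lfloor D/12\rfloor$. In this proof $b=2$ and $\lambda=\ln2$; Lemma \ref{lem:attempt} and \eqref{eq:stack} use only the branching of the trees. Each connector is a $3$-regular expander on the $K$ copies of its leaf: every set $S$ of at most $K/2$ nodes has at least $c_0|S|$ outgoing edges. Such graphs exist for an absolute constant $c_0>0$ and all large even $K$ \cite{Bollobas}. We have $n<2mK$ and $K\geq m^{12}$, and \eqref{eq:stack} gives $W\leq KD$.

We may assume that $r=KR$ with $R=De^{\sqrt D/10}$. Take $\ell=3$. Then $(1-e^{-3})^{2q}\geq m^{-1/6}$ and $(\alpha+\lambda/2)^2/\lambda=D/(100\lambda)+o(D)$. Since $1/(100\lambda)<\lambda/36$, for large $D$ we have
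\begin{equation}\label{eq:p}
p\geq m^{-1/2},\qquad RD=o(\sqrt m).
\end{equation}

Divide time into periods of length $D$. Given the past at the start of a period, and the randomization, the rates in that period are deterministic. We show that if at least $N/3$ leaves are infected at its start, then the same holds at its end, except with probability $e^{-2\sqrt n}$. This implies the theorem.

Except with probability $e^{-rD/3}$, the period contains at most $2rD\leq N/3$ marks. This settles the case in which more than $2N/3$ leaves are infected. Otherwise, let $Z$ be the number of initially healthy leaves that become infected during the period. It suffices to show that $Z\geq2rD$. Call a connector \emph{full} if more than $9/10$ of its nodes are infected at the start, \emph{empty} if fewer than $1/10$ are, and \emph{mixed} otherwise.

\emph{Case 1: at least $m/20$ connectors are mixed.} At least $c_0N/200$ connector edges join an infected leaf to a healthy one. At least $c_0N/1000$ of these form a matching. Except with probability $e^{-c_0N/16000}$, at least $c_0N/4000$ edges of the matching carry an arrow from the infected end during the period. At most $2rD$ of them are touched by marks. So $Z\geq2rD$, by \eqref{eq:p}.

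\emph{Case 2: fewer than $m/20$ connectors are mixed.} Then at least $m/6$ are full and at least $m/6$ are empty. Call a triple $(x,y,z)$ \emph{useful} if, in copy $z$, leaf $x$ is infected and leaf $y$ is healthy at the start. The fraction of useful triples is at least $(4/5)/36>1/50$.

For each useful triple, consider the attempt along the tree path from $x$ to $y$, with a common start time $U\in[0,D/2]$. It lasts at most $6q\leq D/2$. Add to its dose the integral of the curing rate of its first node over the whole period. For a uniform triple and uniform $U$, Lemma \ref{lem:attempt}(ii) bounds the mean of this total by $8\eta+rD/N<1/100$. Hence, for some $U$, at least $1/100$ of all triples are useful and have total at most $1$.

At least $N/100$ healthy leaves are targets of such attempts. Choose one attempt for each of them. With probability at least $p/e$, it succeeds and its first node receives no mark, in which case its target becomes infected. The numbers of these successes in different copies are independent, and lie in $[0,m]$. By \eqref{eq:p}, their sum has mean at least $K\sqrt m/300$. Except with probability $e^{-K/(2400\sqrt m)}$, we thus have $Z\geq K\sqrt m/600\geq2rD$.

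Since $K\geq m^{12}$ and $n<2mK$, each of the exceptional probabilities above is at most $e^{-3\sqrt n}$ for large $D$. This completes the proof.
\end{proof}

Without delay, CURE needs only budget $4KD$ on these graphs. For fixed $D$ and growing $K$, the second term in Theorem \ref{thm:delay} is negligible. The worst-case factor by which a delay $D$ multiplies the CutWidth is therefore $e^{\Theta(\sqrt D)}$ in this regime.

\subsection{The value of feedback}
It remains to compare open-loop policies with the best feedback policy, which need not be CURE.

\begin{corollary}\label{cor:value}
There is an absolute constant $C$ such that, for $n\geq C$, every graph satisfies
\[
\frac{r_\infty(G)}{r_0(G)}\leq C\Delta^2(\ln n)^3\,\Lambda,
\]
and every $G=G(b,q,k)$ with $b^q\geq\Lambda$ satisfies
\[
\frac{r_\infty(G)}{r_0(G)}\geq\frac{\Lambda}{C\Delta^2(\ln n)^5}.
\]
\end{corollary}
\begin{proof}
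Lemma \ref{lem:split} in the Appendix gives $W=O(\Delta r_0(G)\ln n)$. The first bound then follows from Theorem \ref{thm:open}(i).

For $G(b,q,k)$, CURE and Lemma \ref{lem:route} give $r_0(G)\leq16\Delta K\log_2n$. Let $r=\kappa K\Lambda/(2\Delta\ln^4n)$. If $r\geq K$, Theorem \ref{thm:openlower} applies with $s=2\ln n$, so $r_\infty(G)\geq r$. If $r<K$, the claimed bound is at most $1$ for large $C$, and it holds because $r_\infty(G)\geq r_0(G)$.
\end{proof}

\appendix
\section*{Appendix}
Section \ref{sec:lower} uses two standard Chernoff bounds. A Poisson variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. A sum of independent $[0,m]$-valued variables with total mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/(8m)}$.

The next lemma combines the drift argument of \cite{DOT15}, applied to subsets of $V$, with the usual recursive bisection bound on the CutWidth (see, e.g., \cite{LR}).

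\begin{lemma}\label{lem:split}
For every policy with budget $r$,
\[
W\leq5r\ln n+\Delta\big(1+3\log_2(1+r\E_V[\tau])\big).
\]
\end{lemma}
\begin{proof}
Call $X\subseteq V$ \emph{splittable} if some $B\subseteq X$ with $|X|/3\leq|B|\leq2|X|/3$ has fewer than $2r$ edges to $X\setminus B$. Suppose that $|X|\geq2$ and $X$ is not splittable. Put $j_-=\lceil|X|/3\rceil$, $j_+=\lfloor2|X|/3\rfloor$, and $Y_t=|I_t\cap X|$.

While $j_-\leq Y_t\leq j_+$, the process $Y_t$ rises at rate at least $2r$. It always falls at rate at most $r$. Hence $2^{(j_+-Y_t)_+}$ starts at $1$ and has drift at most $r$ until $Y_t=j_--1$, which happens by time $\tau$. Optional stopping gives $2^{j_+-j_-+1}\leq1+r\E_V[\tau]$, and so
\[
|X|\leq1+3\log_2(1+r\E_V[\tau]).
\]

Now split $V$ recursively until no part is splittable. Order the nodes so that one side of each split precedes the other. Every edge cut by a prefix of this order lies inside the final part containing the last node of the prefix, or crosses one of the splits leading to that part. There are at most $\log_{3/2}n$ such splits, and $2r\log_{3/2}n\leq5r\ln n$.
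\end{proof}

\end{document}
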